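# Block Sampling with Fixed Hash Functions: Page Bounds for High-Accuracy Empirical Variance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashed block sampling (Chen, Zhang and Wang, KDD 2022) stores a table in a random hash order, so that a page of $B$ records is worth about $B$ independent samples. Its guarantee is an average over the hash function, and it does not cover columns or predicates that depend on the stored order. We ask how much of the factor $B$ survives when one fixed layout must serve every column and every predicate, and each record may be stored $\rho$ times. Expander samplers recover a factor of about $\rho$, so they need about $B$ copies.

At high accuracy, far fewer copies suffice. Fix $\eta>0$, let $B$ be large, and let the table have $n\ge B^{C}$ records, where $C$ depends on $\eta$. We give $O(B^\eta\log n)$ explicit linear hash orders on which the variance under any predicate of selectivity at least $\theta$ is estimated within $\epsilon$, at constant confidence, from $O\big(n^\eta+\log^2 n/(\epsilon^2\theta B^{1-\eta})\big)$ pages. If $n\ge 2^{(\log B)^C}$, then $\mathrm{polylog}(n)$ copies suffice. We also prove lower bounds for arbitrary layouts and adaptive algorithms. Two copies save at most a factor $O(\sqrt B)$ when $1/\epsilon^2\le\sqrt n$. A constant number $\rho$ of copies saves at most $O(B^{1-c})$ when $1/\epsilon^2\le\min\{B^s,n/B\}$, where $c>0$ depends on $\rho$ and $s$.

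**CCS CONCEPTS:** Theory of computation → Design and analysis of algorithms.

**KEYWORDS:** Empirical Variance; Block Sampling; Replication; Lower Bounds

## 1 INTRODUCTION

Estimating the variance of a column under a predicate is a basic step in query optimization and feature selection. For additive error $\epsilon$ and selectivity $\theta$, about $1/(\epsilon^2\theta)$ random records suffice. However, each record costs a page read, and the other $B-1$ records of the page are wasted. Using whole pages avoids this waste but fails when the records of a page resemble each other [2].

Chen, Zhang and Wang [3] address this by sampling from tables stored in the order of a 4-wise independent hash function. Their algorithm reads about as many records as independent sampling, in contiguous runs. For small $\epsilon$, it therefore reads about $B$ times fewer pages. The analysis needs the query to be independent of the hash function. A table is hashed only once, though, and later predicates or derived columns may depend on earlier answers or on the stored order. For any fixed order, some columns are constant on every page, and then nothing is saved.

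This leads us to ask whether the factor $B$ can be guaranteed for *all* queries on a *fixed* layout, if we keep several copies of the table in different orders. The standard answer is an expander sampler, which turns $\rho$ copies into a saving of about $\rho$. Hashing the copies independently does no better (Theorem 4).

Our main result (Theorem 1) shows that algebraically related hash orders do much better. On sufficiently large tables, polylogarithmically many copies save a factor $B^{1-\eta}$, up to a $\log^2 n$ factor and an additive $n^\eta$ reads. No layout can save more than $O(B)$. The estimator uses a sampled page only through the *difference* between the page average and the average of a random part of the page. This cancels whatever the records of the page have in common. A tensor power of the Reed–Solomon code makes these differences telescope from a small set of records to the whole table.

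We then show that a constant number of copies cannot recover the full factor $B$ when $1/\epsilon$ is polynomial in $B$. Two copies lose a factor $\sqrt B$ (Theorem 2), and any constant number loses a power of $B$ (Theorem 3). Table 1 compares the bounds in a setting where all of them apply.

**Table 1: Page reads for the worst query.** Here $\eta\le 1/10$ is fixed, $n=B^\ell$ for a large constant $\ell$, $1/\epsilon^2=n^{1/5}$, $\theta=1$, and the confidence is constant.

| Layout | Page reads | Source |
|---|---|---|
| One copy | $\Theta(1/\epsilon^2)$ | folklore; see [10] |
| Expander, $\rho\le B$ copies | $O(1/(\rho\epsilon^2))$ | standard; see [6] |
| $\rho\le B$ independent random orders | $\Omega(1/(\rho\epsilon^2))$ | Theorem 4 |
| Any two copies | $\Omega(1/(\epsilon^2\sqrt B))$ | Theorem 2 |
| Any constant number of copies | $\Omega(1/(\epsilon^2B^{1-c}))$ | Theorem 3 |
| $O(B^\eta)$ linear hash orders | $O(1/(\epsilon^2B^{1-\eta}))$ | Theorem 1 |
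| Any layout | $\Omega(1/(\epsilon^2B))$ | standard; Section 4.1 |

## 2 PRELIMINARIES

### 2.1 Problem Definition

Records are identified by their row numbers $u\in[n]$. Logarithms are to base 2, and $\ell=\log_B n$. For a real function $x$ on a finite set, $\mu(x)$ is its average and $\|x\|^2=\mu(x^2)$.

**Definition 1 (Layout).** *A layout with page size $B$ and $\rho$ copies is a family of pages $P_j\subseteq[n]$ with $|P_j|\le B$, such that every record lies in at least one and at most $\rho$ pages.*

We write $\Lambda(u)$ for the set of pages containing $u$, and $P(A)$ for the union of a set $A$ of pages. Pages hold whole records and no precomputed aggregates, as in the indexability model [8].

**Definition 2 ($\epsilon$-approximate query).** *A query is a column $X\in[0,1]^n$ together with a predicate $p\in\{0,1\}^n$ satisfying $\mu(p)\ge\theta$. An algorithm knows the layout, $\epsilon\in(0,1)$, $\theta>0$ and $p_f\le1/3$. Reading a page reveals $X_u$ and $p_u$ for its records. For every query, the algorithm must return the empirical variance $\sigma^2$ of $\{X_u:p_u=1\}$ within $\epsilon$, with probability at least $1-p_f$.*

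This is the query of [3], except that the probability is over the algorithm's own coins only. The query may therefore depend on the layout and on all earlier answers.

### 2.2 Existing Solutions

**One copy.** In the worst case a page is worth one record, so $\Theta(1/\epsilon^2)$ reads are needed on a large table [10, Claim 1.7].

**Expander samplers.** If records and pages form a near-optimal bipartite spectral expander, the average of a random page has variance $O(1/\rho+1/B)$ for every column. This is the expander sampler of Goldreich and Wigderson [6], with unequal degrees.

**Debiasing on a grid.** Gopalan et al. [7] estimate the average of a bounded matrix from $O(1/\epsilon)$ rows and columns. They add the row and column averages and subtract the entries where these cross. Viewed as a layout, this uses two copies.

**Limits of these solutions.** The expander needs about $B$ copies to save a factor $B$. The grid needs pages of $\sqrt n$ records.

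## 3 OUR SOLUTION

The high-level idea is as follows. We view row numbers as vectors and let each copy group them into the cosets of a subspace. At query time we draw a random chain of subspaces $V_0\subseteq V_1\subseteq\dots\subseteq V_J$, ending at the whole space. We read one coset of $V_0$ in full. We then sample pages to estimate how the coset average changes at each step of the chain.

A step is cheap if $V_{t-1}$ already contains a large and unpredictable part of the next page. At the same time, $V_0$ must be small. Tensor powers meet both demands. If $T$ has relative dimension $1-\delta$ in a space $E$, then $T^{\otimes r}$ has relative dimension only $(1-\delta)^r$ in $E^{\otimes r}$. Yet it can be grown to $E^{\otimes r}$ by enlarging one copy of $T$ to $E$ at a time.

### 3.1 The Layout

Fix a power of two $Q$ and integers $1\le d<a\le Q$ and $r\ge1$. Let $\mathbb F$ be the field of size $Q$, let $E=\mathbb F^a$, and put
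$$e(z)=(1,z,\dots,z^{a-1})\in E\qquad(z\in\mathbb F).$$
Let $\mathcal W$ be the direct sum of $m$ copies of $E^{\otimes r}$, where $m$ is the least positive integer with $|\mathcal W|=Q^{ma^r}\ge n$.

A *direction* is a subspace of one summand of the form
$$U=b_1\otimes\dots\otimes b_{i-1}\otimes E\otimes e(z_{i+1})\otimes\dots\otimes e(z_r),\tag{1}$$
where $i\in[r]$, the $b_j$ are standard basis vectors of $E$, and $z_j\in\mathbb F$. There are at most $mrQ^{r-1}$ directions, each of size $Q^a$.

Let $n'<2n$ be the least power of two with $n'\ge n$. Pad the table with $n'-n$ blank rows, and identify row numbers with $\mathbb F_2^{\log n'}$. Fix a surjective $\mathbb F_2$-linear map $\pi$ from $\mathcal W$ to this space.

For each direction $U$, we store one copy of the table, organized by the linear hash function $u\mapsto u+\pi(U)$. Each bucket has at most $Q^a$ rows, so it fits in a page when $Q^a\le B$. Small buckets may share a page.

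Given $x:[n]\to\mathbb R$, extend it by zero on the blank rows and let $\tilde x=x\circ\pi$. One page read reveals $\tilde x$ on a whole coset of a direction. Moreover,
$$\mu(\tilde x)=\tfrac n{n'}\mu(x),\qquad\|\tilde x\|^2=\tfrac n{n'}\|x\|^2.\tag{2}$$

### 3.2 Estimator of the Mean

For a subspace $V\subseteq\mathcal W$, let $(\mathsf A_V\tilde x)(y)$ be the average of $\tilde x$ over $y+V$.

Draw independent uniform $d$-subsets $Z_1,\dots,Z_r$ of $\mathbb F$, and let $T_i=\mathrm{span}\{e(z):z\in Z_i\}$. By the Vandermonde determinant, $\dim T_i=d$. Let $V_0$ be the direct sum of $T_1\otimes\dots\otimes T_r$ over the $m$ summands, so that $|V_0|=Q^{md^r}$.

The chain has $r$ stages. Stage $i$ runs through all directions (1) that have $E$ in position $i$ and satisfy $z_j\in Z_j$ for $j>i$. It lists them in lexicographic order of their labels, over all summands. Let $U_1,\dots,U_J$ be the full list. Its length is
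$$J=m\sum_{i=1}^ra^{i-1}d^{r-i}\le mra^{r-1}.$$
Set $V_t=V_{t-1}+U_t$. If step $t$ belongs to stage $i$, let $U_t'\subseteq U_t$ be obtained by replacing the factor $E$ in (1) with $T_i$. Define
$$\Delta_t=\mathsf A_{U_t}\tilde x-\mathsf A_{U'_t}\tilde x .$$
Any one value of $\Delta_t$ can be computed from one page.

**Algorithm 1: Mean Estimation**

**Input:** page access to $x$, sample count $M$. **Output:** an estimate of $\mu(x)$.

1. Draw $Z_1,\dots,Z_r$ and an independent uniform $y\in\mathcal W$.
2. Read every record of $\pi(y+V_0)$, and set $Y\leftarrow(\mathsf A_{V_0}\tilde x)(y)$.
3. For $t=1,\dots,J$, draw independent uniform $v_1,\dots,v_M\in V_{t-1}$ and add $\frac1M\sum_{l}\Delta_t(y+v_l)$ to $Y$.
4. Return $(n'/n)Y$.

The first lemma says that each difference is as accurate as an average of $(Q/a)^d$ independent records. All proofs are deferred to Appendix A.

**Lemma 1.** *For every $x$ and every step $t$, $\ \mathbb E\|\Delta_t\|^2\le(a/Q)^d\|\tilde x\|^2$.*

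**Lemma 2.** *Suppose $Q^a\le B$. For every $x$, Algorithm 1 reads at most $Q^{md^r}+JM$ pages. Its output is unbiased and has variance at most $2J(a/Q)^d\|x\|^2/M$.*

### 3.3 $\epsilon$-Approximate Query

We apply Algorithm 1 to $p$, $pX$ and $pX^2$, and combine the three means into a variance. We repeat this $O(\log(1/p_f))$ times and return the median. The repetitions are independent because the layout contains no randomness.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, for $B\ge C$, the construction of Section 3.1 gives a layout with*

- *$O(\ell B^\eta)$ copies if $n\ge B^C$, and*
- *$O(\ell(\log B)^C)$ copies if $n\ge2^{(\log B)^C}$.*

*On either layout, for all $\epsilon$, $\theta$ and $p_f$, every $\epsilon$-approximate query can be answered with*
$$O\left(\Big(n^\eta+\frac{\ell^2}{\epsilon^2\theta B^{1-\eta}}\Big)\log\frac1{p_f}\right)$$
*page reads. The hidden constants depend only on $\eta$.*

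**Remark.** The approximate top-$k$ query of [3] over $h$ columns follows. Estimate each column with failure probability $p_f/h$, and return the $k$ columns with the largest estimates. If all estimates are within $\epsilon$, then the $k$-th largest estimate is within $\epsilon$ of the $k$-th largest variance.

## 4 LOWER BOUNDS

In this section there is no predicate, $p_f=1/3$, and $n$ is sufficiently large. The algorithm may be adaptive, and it reads at most $q\ge1$ pages. A run of $B$ consecutive records in a sorted copy meets at most two pages. Up to a factor of two, the bounds therefore also cover blocks with arbitrary starting positions, as used in [3].

### 4.1 A Covering Criterion

All our lower bounds come from one criterion. It says that the algorithm fails if the records it reads can always be covered by a short signed combination of sets fixed in advance.

**Lemma 3.** *Let $S_1,\dots,S_K\subseteq[n]$ be sets, called atoms, with repetitions allowed and with each record in at most $w$ of them. Suppose that for every set $A$ of at most $q$ pages there is a function $f_A=\sum_i\gamma_i^A\mathbf 1_{S_i}$ with*
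$$f_A=1\text{ on }P(A),\qquad\sum_u|f_A(u)|\le n/4,\qquad\sum_i(\gamma_i^A)^2\le R.$$
*If $q$ reads suffice for error $\epsilon\ge25/n$, then $1+wR\ge10^{-7}/\epsilon^2$.*

With singletons as atoms, this recovers the standard bound $q=\Omega(\min\{1/\epsilon^2,n\}/B)$ for every layout (compare [1]).

### 4.2 Two Copies

With two copies, records are the edges of a multigraph on the pages. We remove small dense subgraphs greedily. Each page meets few of them, and small sets of pages span few of the remaining edges.

**Theorem 2.** *On every layout with two copies, if $1/\epsilon^2\le\sqrt n$, then $q=\Omega\big(1/(\epsilon^2\sqrt B)\big)$.*

**Remark.** The bound is attained at $n=B^2$ and $\epsilon=B^{-1/2}$, where the grid estimator of [7] reads $O(1/\epsilon)$ pages. We do not know whether it is attained for much larger $n$.

### 4.3 Any Constant Number of Copies

With more copies, a record in a dense part may also lie in pages outside that part. We handle this by enlarging the set of pages read in $\rho-1$ rounds, each using the following decomposition.

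**Lemma 4.** *Let $H$ be a finite multi-hypergraph with nonempty edges and maximum degree at most $\Delta$. Let $\alpha\in(0,1]$ and $F,L\ge1$. There are disjoint classes of edges, each with a vertex set containing its edges, such that:*

1. *Every vertex belongs to at most $FL^\alpha$ classes.*
2. *Every vertex set $A$ with $|A|\le L$ activates a collection of classes with at most $F^{1+1/\alpha}L^\alpha|A|$ vertices in total. All but $2\Delta|A|/F$ of the edges inside $A$ lie in activated classes.*

**Theorem 3.** *For all integers $\rho\ge2$ and $s\ge1$, there are $c>0$ and $B_0$ with the following property. On every layout with $\rho$ copies and $B\ge B_0$, if $1/\epsilon^2\le\min\{B^s,n/B\}$, then $q=\Omega\big(1/(\epsilon^2B^{1-c})\big)$. The hidden constant depends only on $\rho$.*

### 4.4 Independently Hashed Copies

The last bound shows that Theorem 1 needs the relations between its hash functions.

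**Theorem 4.** *Form $\rho\le B$ copies by cutting independent uniformly random orders of the table into pages. With probability $1-O(n^{-3/4})$, the resulting layout requires $q=\Omega(1/(\rho\epsilon^2))$ for all $\epsilon$ with $1/\epsilon^2\le n^{1/4}/B$.*

## 5 RELATED WORK

Chaudhuri et al. [2] adapt the size of a block sample to the correlation observed within blocks. Zhu and Kang [13] use block sampling for queries with a priori error guarantees. Narayanan et al. [10] give order-oblivious instance-optimal algorithms for a single given layout. These works take the stored order as given. Chen et al. [3] make the order part of the guarantee, which prompted our question. Trade-offs between redundancy and page reads for exact retrieval are studied in indexability theory [8].

Several of our ingredients are known. Telescoping across nested levels is the principle of multilevel Monte Carlo [5]. Subtracting overlaps to remove row and column effects is the idea of [7], the closest earlier estimator we know. Extending a product one line at a time resembles the decoding of product codes [4]. The dense subgraphs in Lemma 4, with a slowly growing threshold, follow an idea from the theory of sublinear expanders [9] and $\alpha$-maximal graphs [11]. Lemma 3 is a Gaussian form of the two-point method [12]. To our knowledge, the layout of Section 3 and the bounds of Theorems 1–3 are new.

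## 6 CONCLUSION

On large tables and at high accuracy, polylogarithmically many fixed linear hash orders recover nearly the whole saving of hashed block sampling, for every column and predicate. A constant number of copies loses a power of $B$ in the range of Theorem 3.

The results are asymptotic, and we make no claim about practical speed. Two gaps remain. Theorem 1 has an additive $n^\eta$ term, so it helps only when $1/(\epsilon^2\theta)$ is at least a small power of $n$. Also, the exponent in Theorem 3 shrinks with $\rho$ and $s$, so it does not exclude a saving of $B^{1-\eta}$ from a number of copies that depends only on $\eta$.

## REFERENCES

[1] R. Canetti, G. Even, and O. Goldreich. 1995. Lower bounds for sampling algorithms for estimating the average. *Information Processing Letters* 53.

[2] S. Chaudhuri, G. Das, and U. Srivastava. 2004. Effective use of block-level sampling in statistics estimation. In *SIGMOD*.

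[3] X. Chen, F. Zhang, and S. Wang. 2022. Efficient approximate algorithms for empirical variance with hashed block sampling. In *KDD*.

[4] P. Elias. 1954. Error-free coding. *Transactions of the IRE Professional Group on Information Theory* 4.

[5] M. B. Giles. 2008. Multilevel Monte Carlo path simulation. *Operations Research* 56.

[6] O. Goldreich and A. Wigderson. 1997. Tiny families of functions with random properties: A quality-size trade-off for hashing. *Random Structures & Algorithms* 11.

[7] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson. 2025. The communication complexity of distributed estimation. arXiv:2511.21015.

[8] J. M. Hellerstein, E. Koutsoupias, D. P. Miranker, C. H. Papadimitriou, and V. Samoladas. 2002. On a model of indexability and its bounds for range queries. *Journal of the ACM* 49.

[9] J. Komlós and E. Szemerédi. 1996. Topological cliques in graphs II. *Combinatorics, Probability and Computing* 5.

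[10] S. Narayanan, V. Rozhoň, J. Tětek, and M. Thorup. 2024. Instance-optimality in I/O-efficient sampling and sequential estimation. In *FOCS*. arXiv:2410.14643.

[11] I. Tomon. 2024. Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*.

[12] A. B. Tsybakov. 2009. *Introduction to Nonparametric Estimation*. Springer.

[13] Y. Zhu and D. Kang. 2025. Efficient approximate query processing with block sampling. In *CIDR*.

## A PROOFS

**Proof of Lemma 1.** Fix a nontrivial additive character $\psi$ of $\mathbb F$. As $\xi$ ranges over the $\mathbb F$-linear functionals on $\mathcal W$, the functions $\psi\circ\xi$ form an orthonormal basis. Let $\hat x(\xi)$ be the coefficients of $\tilde x$ in this basis. The operator $\mathsf A_V$ fixes $\psi\circ\xi$ if $\xi$ vanishes on $V$, and sends it to zero otherwise. Hence
$$\|\Delta_t\|^2=\sum_{\xi:\ \xi|_{U_t}\neq0,\ \xi|_{U_t'}=0}\hat x(\xi)^2 .$$

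Let step $t$ belong to stage $i$, and condition on $Z_{i+1},\dots,Z_r$. This fixes $U_t$ and leaves $Z_i$ uniform. If $\xi|_{U_t}\ne0$, then
$$z\mapsto\xi\big(b_1\otimes\dots\otimes b_{i-1}\otimes e(z)\otimes e(z_{i+1})\otimes\dots\otimes e(z_r)\big)$$
is a nonzero polynomial of degree less than $a$. The functional $\xi$ vanishes on $U_t'$ exactly when every element of $Z_i$ is a root. This has probability at most $\binom{a-1}d/\binom Qd\le(a/Q)^d$. Parseval's identity completes the proof. □

**Proof of Lemma 2.** Line 2 reads at most $|V_0|$ pages, and Line 3 reads at most $JM$.

By induction on $i$, at the start of stage $i$ the current subspace contains
$$E^{\otimes(i-1)}\otimes T_i\otimes\dots\otimes T_r$$
in each summand. Indeed, this holds for $i=1$, and the directions of stage $i$ span $E^{\otimes i}\otimes T_{i+1}\otimes\dots\otimes T_r$ in each summand. Consequently $U_t'\subseteq V_{t-1}$ for all $t$, and $V_J=\mathcal W$.

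Since $\mathsf A_V\mathsf A_U=\mathsf A_{V+U}$, we obtain
$$\mathsf A_{V_{t-1}}\Delta_t=\mathsf A_{V_t}\tilde x-\mathsf A_{V_{t-1}}\tilde x .$$
Condition on $y$ and $Z_1,\dots,Z_r$. Step $t$ then adds $(\mathsf A_{V_{t-1}}\Delta_t)(y)$ in expectation. The sum telescopes, so the conditional expectation of $Y$ is $(\mathsf A_{\mathcal W}\tilde x)(y)=\mu(\tilde x)$, whatever the conditioning.

The samples are conditionally independent. Thus the conditional variance is at most $\frac1M\sum_t\mathbb E_{v\in V_{t-1}}\Delta_t(y+v)^2$. Given only $Z_1,\dots,Z_r$, the point $y+v$ is uniform in $\mathcal W$. Lemma 1 therefore gives
$$\mathrm{Var}(Y)\le\frac1M\sum_t\mathbb E\|\Delta_t\|^2\le\frac JM(a/Q)^d\|\tilde x\|^2 .$$
Now apply (2) and $n'/n<2$. □

**Proof of Theorem 1.** *Parameters.* Let $r=\lceil(4/\eta)\ln(2/\eta)\rceil$. Suppose that an integer $a$ satisfies
$$a\ge4/\eta,\qquad(2a)^a\le B^{\eta/2},\qquad B^{a^{r-1}}\le n.\tag{3}$$
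Let $Q$ be the largest power of two with $Q^a\le B$. Let $d=\lceil(1-\eta/2)a\rceil$, so that $d\le(1-\eta/4)a$.

We have $(Q/a)^a>B/(2a)^a\ge B^{1-\eta/2}$. Hence $Q>a$, $Q^a\ge\sqrt B$, and
$$(Q/a)^d\ge B^{(1-\eta/2)^2}\ge B^{1-\eta}.$$
The choice of $m$ and (3) give $|\mathcal W|\le nQ^{a^r}\le n^2$. Since $(d/a)^r\le\eta/2$,
$$|V_0|=|\mathcal W|^{(d/a)^r}\le n^\eta,\qquad J\le mra^{r-1}=\frac{r\log|\mathcal W|}{a\log Q}\le4r\ell .$$
The number of copies is at most $mrQ^{r-1}\le4r\ell B^{r/a}$.

For the first layout, take $a=\lceil4r/\eta\rceil$. For the second, take $a=\lfloor\eta\log B/(4\log\log B)\rfloor$. In the second case, $2a\le\log B$ and $B^{r/a}\le(\log B)^{8r/\eta}$ for large $B$. In both cases, (3) and the stated number of copies follow once $C$ is large enough.

*Accuracy.* Put $N=1728/(\epsilon^2\theta)$ and $M=\lceil2JN/B^{1-\eta}\rceil$. By Lemma 2, Algorithm 1 has variance at most $\|x\|^2/N$ and reads $O(n^\eta+\ell^2N/B^{1-\eta})$ pages.

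Let $\nu_i=\mu(pX^i)$ for $i=0,1,2$. Then $\|pX^i\|^2\le\nu_0$, $\nu_0\ge\theta$, and
$$\sigma^2=\nu_2/\nu_0-(\nu_1/\nu_0)^2 .$$
By Chebyshev's inequality, each estimate $\hat\nu_i$ misses $\nu_i$ by more than $\epsilon\nu_0/12$ with probability at most $1/12$.

If none of the three does, then $\hat\nu_1/\hat\nu_0$ and $\hat\nu_2/\hat\nu_0$ each have error at most $\epsilon/3$. After clipping these ratios to $[0,1]$, the resulting variance has error at most $\epsilon$. So one run succeeds with probability at least $3/4$. The median of $O(\log(1/p_f))$ independent runs succeeds with probability at least $1-p_f$. □

**Proof of Lemma 3.** *A random column.* Let $G=(G_0,\dots,G_K)$ be a standard Gaussian vector, and put
$$x_u=G_0+w^{-1/2}\sum_{i:\,u\in S_i}G_i .$$
Each $x_u$ has variance at most 2. Let $\phi(t)$ be $(t+6)/12$ clipped to $[0,1]$, and let $\zeta_u$ be independent uniform signs. Define $X_u=\big(1+\zeta_u\sqrt{\phi(x_u)}\big)/2$. Then
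$$\sigma^2=\tfrac14\mu(\phi(x))-D,\qquad D=\tfrac14\mu\big(\zeta\sqrt{\phi(x)}\big)^2 .$$
Since $\mathbb ED\le1/(4n)$, we have $0\le D\le25/n$ with probability at least $0.99$.

*A reflection.* Fix the signs and the algorithm's coins. For a page set $A$, let
$$\delta^A=(1,-\sqrt w\gamma_1^A,\dots,-\sqrt w\gamma_K^A),\qquad\kappa_A=\|\delta^A\|_2\le\sqrt{1+wR},\qquad g_A=\langle G,\delta^A\rangle/\kappa_A .$$
Adding $\delta^A$ to $G$ adds $1-f_A$ to $x$, and this function vanishes on $P(A)$.

The event that the algorithm reads exactly $A$, and its answer on that event, are determined by $x$ on $P(A)$. They therefore depend only on the component of $G$ orthogonal to $\delta^A$, which is independent of $g_A$.

Let $A$ be the set actually read, and put $g=g_A$ and $G'=G-2g\delta^A/\kappa_A$. The event of reading $A$ is preserved by its own reflection. Thus $G'$ is standard Gaussian, $g$ is standard normal, and the algorithm gives the same answer on $G$ and $G'$. We use primes for quantities defined from $G'$.

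*The two variances differ.* We have $x-x'=2g(1-f_A)/\kappa_A$. Write
$$\phi(x_u)-\phi(x_u')=\lambda_u(x_u-x'_u)/12,$$
where $\lambda_u\in[0,1]$, and $\lambda_u=1$ if $|x_u|,|x_u'|\le6$. Since $\Pr(|x_u|>6)\le2e^{-9}$, Markov's inequality gives $\mu(\lambda)\ge1/2$ with probability at least $0.99$. In that case $\mu(\lambda(1-f_A))\ge1/4$.

Also, $|g|\ge1/10$ with probability at least $0.92$. Hence, with probability at least $0.89$,
$$|\sigma^2-\sigma'^2|\ge\frac1{960\kappa_A}-\frac{25}n .$$
The common answer is within $\epsilon$ of both variances with probability at least $1/3$. These two events intersect, so $3\epsilon\ge1/(960\sqrt{1+wR})$. Since $2880^2<10^7$, the lemma follows. □

**Proof of Theorem 2.** If $q>\sqrt{n/(8B)}$, the claim follows from $1/\epsilon^2\le\sqrt n$. So assume $q^2B\le n/8$.

Regard each record that lies in two pages as an edge between them, and let $D=\lceil\sqrt B\rceil$. Repeat the following step while it is possible. Find a nonempty set $Y$ of at most $q$ pages, each having at least $D$ unassigned edges inside $Y$. Choose $D$ such edges at each page of $Y$, and assign their union to a new class.

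A class has at most $qD$ records, and a page meets at most $B/D\le\sqrt B$ classes. When the process stops, every nonempty set of at most $q$ pages has a page with fewer than $D$ unassigned edges inside the set. Removing such pages one at a time shows that the set spans at most $q\sqrt B$ unassigned edges.

Let $O$ be the set of records in no class. The atoms are the classes, the sets $P_j\cap O$, and the singletons, so we may take $w=3$. Define
$$f_A=\sum_{\text{classes }S\text{ meeting }P(A)}\mathbf 1_S\;+\;\sum_{j\in A}\mathbf 1_{P_j\cap O}\;-\sum_{u\in O:\ |\Lambda(u)\cap A|=2}\mathbf 1_{\{u\}} .$$
This function takes values in $\{0,1\}$ and equals 1 on $P(A)$. It has at most $3q\sqrt B$ terms. Its support has size at most
$$(qB/D)(qD)+qB\le2q^2B\le n/4 .$$
Lemma 3 gives $1+9q\sqrt B\ge10^{-7}/\epsilon^2$. □

**Proof of Lemma 4.** Put $D=\Delta/(FL^\alpha)$. While some nonempty vertex set $Y$ contains at least $D|Y|^{1+\alpha}$ unassigned edges, choose an inclusion-minimal such $Y$. Assign those edges to a new class with vertex set $Y$.

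By minimality, a proper subset $Y'$ of $Y$ contains at most $D|Y'|^{1+\alpha}$ edges of this class. Each vertex of $Y$ therefore lies in at least
$$D\big(|Y|^{1+\alpha}-(|Y|-1)^{1+\alpha}\big)\ge D|Y|^\alpha$$
of its edges. Summing over the classes at a vertex $j$ gives
$$\sum_{Y\ni j}|Y|^\alpha\le\Delta/D=FL^\alpha,\tag{4}$$
which proves the first claim.

Let $A$ activate a class if $|A\cap Y|\ge F^{-1/\alpha}|Y|$. The activated classes have at most
$$F^{1/\alpha}\sum_Y|A\cap Y|\le F^{1+1/\alpha}L^\alpha|A|$$
vertices in total.

For any other class, $A\cap Y$ is a proper subset of $Y$. The number of its edges inside $A$ is therefore at most
$$D|A\cap Y|^{1+\alpha}\le D\,|A\cap Y|\,|Y|^\alpha/F .$$
By (4), these numbers sum to at most $\Delta|A|/F$. Finally, $A$ contains at most $D|A|^{1+\alpha}\le\Delta|A|/F$ edges that were never assigned. □

**Proof of Theorem 3.** *Parameters.* Set $\beta_\rho=2^{-\rho-2}$ and $L=B^{s+1}$. For $t=\rho,\dots,2$, set
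$$\alpha_t=\frac{\beta_t}{4(s+1)},\qquad\beta_{t-1}=\frac{\alpha_t\beta_t}{16},\qquad F_t=B^{2\beta_{t-1}} .$$
Then $L^{\alpha_t}=B^{\beta_t/4}$ and $F_t^{1+1/\alpha_t}\le B^{\beta_t/4}$. Let $c=\beta_1$. We may assume $q\le1/(\epsilon^2B^{1-c})$, so $q\le B^s$.

*Atoms.* For $2\le t\le\rho$, let $H_t$ be the multi-hypergraph on the pages with one edge $(u,I)$, on vertex set $I$, for each record $u$ and each $t$-subset $I\subseteq\Lambda(u)$. Its degrees are at most $\Delta=2^\rho B$. Apply Lemma 4 to $H_t$ with $\alpha_t$, $F_t$ and $L$. Over all $t$, each page belongs to at most $\rho B^{\beta_\rho}$ classes.

The *signature* of a record $u$ in a page $j$ is the set of classes that contain an edge $(u,I)$ with $j\in I$. It has at most $2^\rho$ members. Split each page into *pieces* according to signature. A page then has at most
$$(1+\rho B^{\beta_\rho})^{2^\rho}=O(B^{1/4})$$
pieces. The atoms are the pieces and the singletons, so we may take $w=\rho+1$.

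*Enlarging the pages read.* Given $A$, let $A_1=A$. For $t\ge2$, let $A_t$ be $A_{t-1}$ together with the vertices of the classes of $H_t$ activated by $A_{t-1}$. By Lemma 4 and induction, for large $B$,
$$|A_t|\le(1+B^{\beta_t/2})|A_{t-1}|\le qB^{\beta_t}\le L .$$

Fix a record $u$. Call a singleton $\{j\}\subseteq\Lambda(u)$ *active* if $j\in A$. For $t\ge2$, call a $t$-subset $I\subseteq\Lambda(u)$ *active* if $(u,I)$ lies in a class of $H_t$ activated by $A_{t-1}$. Every active $t$-set is contained in $A_t$.

Call $u$ *exceptional* if, for some $t\ge2$, a $t$-subset of $\Lambda(u)$ lies inside $A_{t-1}$ but is not active. By Lemma 4, the number of exceptional records is at most
$$\sum_{t=2}^\rho\frac{2\Delta|A_{t-1}|}{F_t}\le2\rho\Delta qB^{-c}=O(qB^{1-c}).$$

*The cover.* For $j\in\Lambda(u)$, let $\varphi_j(u)$ be the reciprocal of the largest size of an active set containing $j$, or zero if there is none. Given $A$, this value depends only on $j$ and the signature of $u$ in $j$. It is zero unless $j\in A_\rho$. Hence
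$$f(u)=\sum_{j\in\Lambda(u)}\varphi_j(u)$$
is a combination of $O(|A_\rho|B^{1/4})=O(q\sqrt B)$ pieces, with coefficients in $[0,1]$.

Suppose that $u$ is not exceptional and has an active set. Let $I^*$ be an active set of maximum size $t$. Suppose that some active set contained a page $j\notin I^*$. Then $j\in A_t$, so $I^*\cup\{j\}$ would be a $(t+1)$-subset of $\Lambda(u)$ inside $A_t$. It would therefore be active, contradicting maximality.

So every active set lies inside $I^*$, and $f(u)=t\cdot\frac1t=1$. If $u$ has no active set, then $f(u)=0$.

Obtain $f_A$ from $f$ by changing the value at each exceptional record to 1. Each change uses one singleton, with a coefficient of absolute value at most $\rho$. Every record of $P(A)$ has an active singleton, so $f_A=1$ on $P(A)$. The squared coefficients sum to $O(qB^{1-c})$.

Finally, $f_A$ takes values in $\{0,1\}$ and is supported on $P(A_\rho)$. For large $B$, this set has size at most
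$$qB^{1+\beta_\rho}\le B^{2\beta_\rho}/\epsilon^2\le B^{2\beta_\rho-1}n\le n/4 .$$
Lemma 3 now gives $qB^{1-c}=\Omega(1/\epsilon^2)$. □

**Proof of Theorem 4.** Fix $q$ with $qB\le n^{1/4}$, and a set $A$ of at most $q$ pages, viewed as ranges of positions. Reveal the records at these positions one at a time. Each repeats an earlier record with conditional probability at most $qB/(n-qB)\le2n^{-3/4}$. The probability of at least $4q$ repeats is thus at most $(2n^{-1/2})^{4q}$.

There are at most $(\rho n)^q\le n^{5q/4}$ nonempty choices of $A$. Summing over $A$ and $q$, with probability $1-O(n^{-3/4})$ every such set has fewer than $4q$ repeats.

Assume this event, and put $k_u=\max\{|\Lambda(u)\cap A|-1,0\}$. Then $\sum_uk_u<4q$, and
$$\mathbf 1_{P(A)}=\sum_{j\in A}\mathbf 1_{P_j}-\sum_uk_u\mathbf 1_{\{u\}} .$$
Take as atoms the pages and $\rho$ repetitions of each singleton, so that $w=2\rho$. Split each $k_u$ equally among its repetitions. The squared coefficients sum to at most $q+\sum_uk_u^2/\rho\le5q$. Lemma 3 gives $1+10\rho q\ge10^{-7}/\epsilon^2$.

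If instead $qB>n^{1/4}$, then $q>1/\epsilon^2$ by the hypothesis on $\epsilon$. □
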